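# Two, Three, or Never: How Many Noisy Copies Replace a Clean Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise2Noise replaces clean targets by noisy ones for the squared loss. The denoising Cosine-Similarity loss does so approximately for the cosine loss under isotropic noise. We determine when noisy copies can replace clean data for every loss. The noise law is unknown and may depend arbitrarily on the bounded clean sample. It is only known to be invariant under a compact group $G$ of orthogonal matrices. We prove that the least number of copies identifying the clean distribution is always $2$, $3$, or $\infty$, and that linear algebra decides which. When the number is finite, a fixed complex linear combination of at most three copies is an exactly unbiased substitute for the clean sample inside every polynomial, and the minimax rate under sub-Gaussian noise equals that for known Gaussian noise. Under isotropic noise, two copies identify the entire posterior. For the cosine loss we obtain a closed-form surrogate whose bias, at a fixed signal-to-noise ratio, is exponentially small in the dimension. The order of the exponent is optimal.

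## 1 INTRODUCTION

Training objectives in denoising and representation learning are usually written in terms of clean data, although often only noisy recordings exist. We study the following setting.

- Each training sample is recorded $m$ times. The noise law is unknown and can change with the sample, but a symmetry of it is known. The goal is to evaluate an arbitrary clean-data objective from these recordings.

Existing guarantees are limited in two respects.

**1) Loss.** Noise2Noise [12] relies on the fact that the squared loss is affine in the target, up to a term that does not involve the prediction. The Cosine-Similarity (CS) loss
$$\ell_{\rm CS}(s,a)=-\frac{\langle s,a\rangle}{\|s\|\|a\|}$$
lacks this property. Nakagawa et al. [13] showed that isotropic noise in the target multiplies its expectation by an unknown weight. Their denoising CS (dCS) loss divides by an estimate of that weight. In dimension $D$, their error bound for this estimate is $O_p(D^{-1/2})$, however large the dataset is.

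**2) Noise.** Methods that recover the whole clean distribution assume a specified noise family, independence of noise and signal, or injectivity of unknown conditional expectation operators. The model of [13] assumes symmetry instead, and that paper closes by asking for methods that allow more general noise.

We give a complete answer for all linear symmetries of the noise, and make three contributions.

- We classify the compact groups by the number of copies they require (Theorem 1). Where three copies fail, no finite number succeeds.
- We give an exact substitute for the clean sample (Theorem 2), and characterize when the copies also determine the posterior (Theorem 3).
- We prove matching upper and lower bounds for estimating the clean distribution (Theorem 4) and for the bias of a CS surrogate (Theorem 5).

Section 2 reviews earlier work, Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in Appendix A.

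## 2 RELATED WORK

### 2.1 Denoising Methods

The argument of Noise2Noise extends to Bregman losses, which are essentially the only losses always minimized by the mean [1]. Tinits and Mann [19] bound the bias caused by applying other nonlinear functions to noisy targets. Kruse et al. [11] learn clean generative models from noisy pairs for specified families such as Gaussian and Poisson noise. See [18] for a survey.

### 2.2 Repeated Measurements

Kotlarski's lemma [9] identifies a latent distribution from two copies whose errors are independent of the signal. Capitao-Miniconi et al. [3] remove its conditions on characteristic functions for light-tailed signals and obtain minimax rates. Schennach [15] needs independence for only one of the errors. Hu and Schennach [4] treat signal-dependent errors using three measurements and injectivity conditions. For Gaussian errors, unbiased estimates can be obtained by evaluating a function at complex pseudo-data [16], even when the variance has to be estimated [17].

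### 2.3 Relations to Our Results

Our identification results need no parametric family, independence from the signal, or injectivity condition. The proofs borrow the following ideas.

1. Splitting a frequency into two complex vectors with $\zeta\cdot\zeta=0$ is Calderón's device [2]. For a general group the corresponding vectors form Hilbert's null cone. Its link with harmonic polynomials is classical [8], and its linear subspaces are studied in [10].
2. Our impossibility proof uses vectors of minimal length, as in Kempf and Ness [6].
3. Theorem 2 is a distribution-free counterpart of the complex pseudo-data in [16, 17].
4. Theorem 4 follows the moment method of Wu and Yang [21]. The lower bound in Theorem 5 combines a second-moment calculation from signal detection [5] with a complex-analytic argument of the kind used in [14].

To our knowledge, the classification and the estimators below are new.

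## 3 PROPOSED METHOD

### 3.1 Preliminary

For $u,v\in\mathbb C^D$, write $u\cdot v=\sum_d u_dv_d$, without conjugation, and let $\|u\|$ be the Hermitian norm. Fix a closed subgroup $G\subseteq O(D)$. We observe $(w,x_1,\dots,x_m)$ under two assumptions.

- **(A1)** The clean data $s$ is a bounded random vector in $\mathbb R^D$. The optional variable $w$ is side information, such as a label or a network input.
- **(A2)** We have $x_j=s+\epsilon_j$. For all $g_1,\dots,g_m\in G$, the law of $(s,w,g_1\epsilon_1,\dots,g_m\epsilon_m)$ equals that of $(s,w,\epsilon_1,\dots,\epsilon_m)$.

A joint law satisfying these assumptions is called a *model*. No densities or noise moments are assumed. Typically a latent state $\omega$ determines $s$, $w$ and the recording conditions, and given $\omega$ the noises are independent with $G$-invariant laws. If these $m$ conditional laws coincide, we speak of an *i.i.d. model*. The noisy pairs of [13] correspond to $G=O(D)$ and $m=2$.

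**Definition 1.** The *copy number* $m(G)$ is the least $m$ such that any two models with the same law of $(x_1,\dots,x_m)$ have the same law of $s$. It is $\infty$ if there is no such $m$.

Let $G^0$ be the identity component of $G$, let $\mathfrak g$ be its Lie algebra, and let $T$ be a maximal torus of $G^0$. Write $\Pi$ for the orthogonal projection onto the vectors fixed by $T$, and put $\mathfrak gv=\{Xv:X\in\mathfrak g\}$. We will use the rank condition
$$\Pi\,\mathfrak g v=\Pi\,\mathbb R^D\quad\text{for some }v\in\mathbb R^D.\tag{R}$$
It holds trivially when $\Pi=0$. It fails when $G^0$ fixes a vector $u\ne0$, because then $u\in\Pi\mathbb R^D$ is orthogonal to every $\Pi\mathfrak gv$.

### 3.2 Theory behind the Method

**Theorem 1.** *For every closed subgroup $G\subseteq O(D)$,*
$$m(G)=\begin{cases}2&\text{if (R) holds},\\ \infty&\text{if }G^0\text{ fixes a nonzero vector},\\ 3&\text{otherwise.}\end{cases}$$

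*(a) If $m\ge m(G)$, the law of $(w,x_1,\dots,x_m)$ determines that of $(s,w)$. Moreover, for each real polynomial $f$ of degree $k$ there is a real polynomial $U_f$ of degree at most $k$ such that*
$$\mathbb E[U_f(x_1,\dots,x_m)\mid s,w]=f(s)$$
*in every model whose noises have finite $k$-th moments.*

*(b) If $m<m(G)$, there are two compactly supported i.i.d. models with the same law of $(x_1,\dots,x_m)$ and different laws of $s$.*

The proof is in Appendices A.1 and A.2. In case (a), the risk $\mathbb E\,\ell(s,h(w))$ is identified for every network $h$ and every loss $\ell$ for which it exists. In case (b), even the minimizer over $a\in\mathbb R$ of $\mathbb E(a-f(s))^2$ is unidentified for some polynomial $f$.

**Remark 1.** In (b), the noise law depends on the latent state. Requiring it to be a function of $s$ alone does not make uniformly consistent estimation possible; see the end of Appendix A.2.

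The positive result has a closed form.

**Theorem 2.** *If $m(G)<\infty$, there are complex matrices $A_1,A_2,A_3$, depending only on $G$, such that $z=A_1x_1+A_2x_2+A_3x_3$ satisfies*
$$\mathbb E[f(z)\mid s,w]=f(s)\tag{1}$$
*in every model, for every entire $f$ with $\mathbb E|f(z)|<\infty$. If $\Pi=0$, one can take*
$$z=\frac{x_1+x_2}{2}-iJ\,\frac{x_1-x_2}{2}\tag{2}$$
*for a real orthogonal matrix $J$ with $J^2=-I$. Any such $J$ for which $G$ contains the circle $\{e^{\theta J}:\theta\in\mathbb R\}$ is a valid choice.*

The proof is in Appendix A.1.

**Remark 2.** With Gaussian augmentation, the objective need not be smooth. Let $\ell$ be bounded and measurable, let $t>0$, and let $Z\sim\mathcal N(0,I)$ be independent of the data. Write $z=u+iv$ with $u,v$ real. Applying (1) to the entire function $s\mapsto\mathbb E_Z\ell(s+tZ)$ gives
$$\mathbb E\,\ell(s+tZ)=\mathbb E\big[\ell(u+tZ)\cos(v\cdot Z/t)\,e^{\|v\|^2/(2t^2)}\big]$$
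whenever the exponential is integrable. The variance can be large when $\|v\|\gg t$.

The input $w$ can be one further noisy copy. In Noise2Noise and in [13], however, the input is one of only two copies. The next result covers this case.

**Theorem 3.** *The law of $(x_1,\dots,x_m)$ determines the joint law of $(s,x_1,\dots,x_m)$ throughout the class of models if and only if*
$$\mathfrak gv_1+\dots+\mathfrak gv_m=\mathbb R^D\quad\text{for some }v_1,\dots,v_m\in\mathbb R^D.\tag{3}$$

The proof is in Appendix A.3. For $G=O(D)$ and $v\neq0$ we have $\mathfrak gv=v^\perp$, so (3) holds with $m=2$ when $D\ge2$. The noisy pairs of [13] therefore determine the posterior of $s$ and every supervised risk.

### 3.3 Estimation of the Clean Distribution

A vector $\epsilon$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{u\cdot\epsilon}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^D$. Let $\mathcal M$ be the class of models with $\|s\|\le1$ and $\sigma$-sub-Gaussian noises. Write $\mu$ for the law of $s$. The Wasserstein distance $W_1$ measures the worst error over all $1$-Lipschitz objectives.

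**Theorem 4.** *Fix $G$, $\sigma>0$ and a finite $m\ge m(G)$. For estimators based on $n$ independent samples, as $n\to\infty$,*
$$\inf_{\hat\mu}\sup_{\mathcal M}\mathbb E\,W_1(\hat\mu,\mu)\asymp\frac{\log\log n}{\log n}.$$
*The lower bound already holds when the noises are known to be $\mathcal N(0,\sigma^2I)$ and independent of each other and of $s$.*

The proof is in Appendix A.4. Individual losses can be learned much faster, as we show next.

### 3.4 Definition of the Complex CS Loss

Let $D$ be even, and fix a real orthogonal $J$ with $J^2=-I$.

- **(A3)** Given a latent state $\omega$ determining $(s,w)$, the noises $\epsilon_1,\epsilon_2$ are independent, $\sigma$-sub-Gaussian, and invariant under every $e^{\theta J}$. Also $\|s\|\ge r>0$.

The coordinates of the noise may be correlated, and $\sigma$ is only an upper bound on its level. Set
$$B=6\Big(1+\frac{\sigma\sqrt D}{r}\Big),\qquad \kappa=\frac{r^4}{\sigma^2(\sigma^2D+r^2)}.$$

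**Algorithm 1** (complex CS loss of a network $h$ on one sample).

1. Form $z$ by (2), and compute $q=z\cdot z=x_1\cdot x_2+i\,x_1\cdot Jx_2$.
2. If $\operatorname{Re}q\ge r^2/2$ and $\|z\|\le B|q|^{1/2}$, set $\tau=\operatorname{Re}(z/\sqrt q)$, using the principal root. Otherwise set $\tau=0$.
3. Return $-\tau\cdot h(w)/\|h(w)\|$.

Write $R(h)=\mathbb E\,\ell_{\rm CS}(s,h(w))$ for the supervised risk.

**Theorem 5.** *(a) Assume (A3) and $\kappa\ge1$. With absolute constants $c,C>0$,*
$$\Big\|\mathbb E[\tau\mid s,w]-\frac{s}{\|s\|}\Big\|\le Ce^{-c\kappa}.$$
*If $\hat h$ minimizes the average loss of Algorithm 1 on $n$ independent samples over a finite class $\mathcal H$ of nowhere vanishing maps, then*
$$\mathbb ER(\hat h)-\min_{h\in\mathcal H}R(h)\le C\sqrt{\frac{\log(2|\mathcal H|)}{n}}+Ce^{-c\kappa}.$$

*(b) Let $x_1,\dots,x_m$ be independent $\mathcal N(s,\sigma^2I)$ vectors, with $\sigma$ known. For every $r>0$ and $M\ge1$, every $\mathbb R^D$-valued statistic $\tau'$ with $\|\tau'\|\le MB$ satisfies*
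$$\sup_{r\le\|s\|\le2r}\Big\|\mathbb E_s\tau'-\frac s{\|s\|}\Big\|\ge cM^{-C}e^{-C\kappa},$$
*where $c,C>0$ depend only on $m$.*

The proof is in Appendix A.5. At a fixed signal-to-noise ratio $r/(\sigma\sqrt D)$ we have $\kappa\asymp D$, so the bias is exponentially small in $D$. Also, $\kappa\to\infty$ exactly when $r/(\sigma D^{1/4})\to\infty$. This threshold appears in [13] as a sufficient condition for estimating the dCS weight. By (b), it is necessary for vanishing bias among all targets of size $O(B)$.

**Remark 3.** Algorithm 1 uses two target copies in addition to $w$, whereas dCS uses one. For a masked loss, two copies in total are enough. Apply the algorithm to a block of coordinates of even size, and let $w$ consist of the remaining noisy coordinates. For independent isotropic noises, (A2) holds because rotations of the block fix $w$. Assumption (A3) holds if, in addition, the noise is Gaussian given its level, that level is at most $\sigma$, and the clean block has norm at least $r$.

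## 4 EXAMPLES

### 4.1 Copy Numbers of Common Noise Classes

| Noise, with an unknown signal-dependent law | $G$ | $m(G)$ |
|---|---|---|
| Isotropic, $D\ge2$ | $O(D)$ | 2 |
| Circular on $\mathbb C^k$, arbitrarily correlated | $U(1)$ | 2 |
| Stationary Gaussian, with any spectrum | $U(1)^k$ | 2 |
| Jointly rotation invariant on $k\le2$ points in $\mathbb R^3$ | $SO(3)$ | 2 |
| Jointly rotation invariant on $k\ge3$ points in $\mathbb R^3$ | $SO(3)$ | 3 |
| Invariant under sign changes and permutations | finite | $\infty$ |

**Isotropic and circular noise.** We have $\Pi=0$ for $U(1)$, and for $O(D)$ with $D$ even. For odd $D\ge3$, $\Pi$ projects onto one axis, and (R) holds with any nonzero $v$ orthogonal to that axis.

**Stationary noise.** Consider a periodic time grid with the zero and Nyquist frequencies removed. The law of centered stationary Gaussian noise is unchanged by rotating the phase of each remaining Fourier coefficient separately. Formula (2) applies with $J$ the discrete Hilbert transform. Condition (3) holds with $v_1=(1,\dots,1)$ and $v_2=iv_1$, so pairs also determine the posterior.

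**Point clouds.** Let $SO(3)$ act on $3\times k$ matrices from the left. No nonzero matrix is fixed, and $\Pi$ retains the third row. As $X$ ranges over $\mathfrak g$, the third row of $Xv$ ranges over the span of the first two rows of $v$. Hence (R) holds exactly when $k\le2$.

### 4.2 Further Discussion

One copy never suffices. Any single-image method that recovers all clean-data objectives must therefore use more than a linear symmetry of the noise. The size of the group is not decisive: a single circle is enough for two copies, while all $2^DD!$ signed permutations are not enough for any number.

## 5 CONCLUSION AND FUTURE WORK

We determined the number of noisy copies needed to replace clean data for every compact symmetry group of the noise. We also gave explicit unbiased substitutes and proved optimal bounds for two estimation problems. The results are theoretical, and Algorithm 1 has not been tested empirically. It remains open whether its bias bound can be attained from a single unmasked pair.

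## A PROOFS

Let $\mathfrak t$ be the Lie algebra of $T$, and let $G_{\mathbb C}\subseteq O(D,\mathbb C)$ be the complexification of $G^0$. Integrals over compact groups use Haar probability measure. We use these standard facts [7, 20].

- **(F1)** $G_{\mathbb C}$ is a connected algebraic group, closed under Hermitian adjoints, and
$$G_{\mathbb C}=G^0\exp(i\mathfrak g)=G^0\exp(i\mathfrak t)G^0.$$
A holomorphic function on $G_{\mathbb C}$ that vanishes on $G^0$ is zero. In particular, $G$-invariant polynomials are $G_{\mathbb C}$-invariant.
- **(F2)** $\mathfrak g_{\mathbb C}$ is the direct sum of $\mathfrak t_{\mathbb C}$, which is the centralizer of $T$, and one-dimensional root spaces.
- **(F3)** The algebra of $G$-invariant polynomials has finitely many real homogeneous generators $p=(p_1,\dots,p_l)$ of positive degree. They separate the $G$-orbits in $\mathbb R^D$.
- **(F4)** The image of a morphism of complex varieties has equal Euclidean and Zariski closures. If it is dense in $\mathbb C^D$, it contains a nonempty open set.

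Choose $H\in\mathfrak t$ such that no nonzero weight of $\mathbb C^D$ vanishes on $H$, and the roots take distinct nonzero values on $H$. This excludes only finitely many hyperplanes. The matrix $L=-iH$ is Hermitian, and $\bar L=-L$. Split
$$\mathbb C^D=V_+\oplus V_0\oplus V_-$$
according to the signs of its eigenvalues. Then $\overline{V_+}=V_-$, $V_0=\Pi\mathbb C^D$, and $\ker\Pi=V_+\oplus V_-$.

For $X\in\mathfrak g_{\mathbb C}$, the average $\int_T tXt^{-1}dt$ lies in $\mathfrak t_{\mathbb C}$ by (F2), so it annihilates $V_0$. Since $\Pi=\int_Tt\,dt$, this says
$$\Pi X\Pi=0.\tag{4}$$

### A.1 Proofs of the Positive Part of Theorem 1 and of Theorem 2

Call $\zeta\in\mathbb C^D$ *null* if $\zeta=\lim_n g_n\eta_n$ for some $g_n\in G_{\mathbb C}$ and some real vectors $\eta_n\to0$.

**Lemma 1.** *(i) For $g\in G_{\mathbb C}$, all vectors in $gV_+$ and in $gV_-$ are null.*

*Now let $\zeta_1,\dots,\zeta_m$ be null, and put $\xi=\sum_j\zeta_j$.*

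*(ii) For all $s,e_1,\dots,e_m\in\mathbb R^D$ and integers $k\ge0$,*
$$\int_{G^m}\Big(\sum_j\zeta_j\cdot(s+g_je_j)\Big)^k\,dg=(\xi\cdot s)^k.$$

*(iii) For bounded measurable $\chi$, the observed law determines $\mathbb E[\chi(w)e^{i\xi\cdot s}]$.*

*Proof.* (i) For $\zeta\in V_+$, the vector $\eta_n=e^{-nL}\zeta+e^{nL}\bar\zeta$ is real and tends to zero. Moreover,
$$ge^{nL}\eta_n=g\zeta+ge^{2nL}\bar\zeta\longrightarrow g\zeta.$$
For $V_-$, replace $L$ by $-L$.

(ii) For $k\ge1$, the polynomial $\zeta\mapsto\int_G(\zeta\cdot ge)^kdg$ is $G$-invariant and vanishes at zero. By (F1) and continuity, it vanishes at every null vector. The multinomial expansion of $(\xi\cdot s+\sum_j\zeta_j\cdot g_je_j)^k$ now gives the claim.

(iii) For $\xi'\in\mathbb C^D$ and $\eta\in(\mathbb R^D)^m$, define
$$F(\xi',\eta)=\mathbb E\Big[\chi(w)\exp\Big(i\xi'\cdot s+i\sum_j\eta_j\cdot\epsilon_j\Big)\Big].$$
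Since $s$ is bounded, $F$ is continuous and is entire in $\xi'$. For $g_j\in G$, (A2) gives
$$F\Big(\sum_jg_j\eta_j,\eta\Big)=\mathbb E\Big[\chi(w)\exp\Big(i\sum_j(g_j\eta_j)\cdot x_j\Big)\Big].$$
Let $\Delta$ be the difference of the functions $F$ of two models with the same observed law. Then
$$\Delta\Big(\sum_jg_j\eta_j,\eta\Big)=0\tag{5}$$
for $g_j\in G$. Applying (F1) in each variable extends (5) to $g_j\in G_{\mathbb C}$. Passing to the limit along the sequences that define the $\zeta_j$ yields $\Delta(\xi,0)=0$. ∎

**Lemma 2.** *If $G^0$ fixes no nonzero vector, then $V_++V_-+gV_+=\mathbb C^D$ for some $g\in G_{\mathbb C}$.*

*Proof.* Choose nonzero root vectors $X_\alpha$, indexed by the distinct nonzero real numbers $\alpha$ with $[L,X_\alpha]=\alpha X_\alpha$. Put $Y=\sum_{\alpha<0}X_\alpha$ and $g=e^{-Y}$. Each summand of $Y$ lowers the eigenvalues of $L$. Hence $Y$ is nilpotent and maps $V_0\oplus V_-$ into $V_-$.

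Suppose that $u\cdot v=0$ for all $v\in V_++V_-+gV_+$. We show that $u=0$. Since $L^\top=-L$, the annihilator of $V_\pm$ for the bilinear form is $V_0\oplus V_\pm$. Thus $u\in V_0$. Since $g$ preserves the form, also $e^Yu\in V_0\oplus V_+$.

On the other hand, $e^Yu-u\in V_-$. Therefore $e^Yu=u$, and nilpotency gives $Yu=0$. The vectors $X_\alpha u$ lie in different eigenspaces of $L$, so $X_\alpha u=0$ for every $\alpha<0$.

The adjoint $X_\alpha^*$ spans the root space of $-\alpha$, and $[X_\alpha,X_\alpha^*]\in\mathfrak t_{\mathbb C}$ annihilates $u$. Hence $\|X_\alpha^*u\|^2=\|X_\alpha u\|^2=0$ for $\alpha<0$. So all of $\mathfrak g_{\mathbb C}$ annihilates $u$. The real and imaginary parts of $u$ are then fixed by $G^0$, and $u=0$. ∎

**Lemma 3.** *If (R) holds, then on some closed polydisc in $\mathbb C^D$ we can write $\xi=\zeta_1(\xi)+\zeta_2(\xi)$, with continuous maps $\zeta_j$ whose values are null. If (R) fails, the set $\mathcal W=G_{\mathbb C}\ker\Pi$ is not dense in $\mathbb C^D$.*

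*Proof.* Consider $\Psi:G_{\mathbb C}\times\ker\Pi\to\mathbb C^D$, $\Psi(g,v)=gv$. Its differential at $(g,v)$ has image $g(\mathfrak g_{\mathbb C}v+\ker\Pi)$. It is therefore onto exactly when $\Pi\mathfrak g_{\mathbb C}v=V_0$.

Suppose that $v$ satisfies (R). By (4), so does $v-\Pi v\in\ker\Pi$. Thus $\Psi$ has a local holomorphic right inverse $\xi\mapsto(g(\xi),v_+(\xi)+v_-(\xi))$, with $v_\pm(\xi)\in V_\pm$. Take $\zeta_1=gv_+$ and $\zeta_2=gv_-$.

Suppose that (R) fails. The minors of order $\dim V_0$ of the linear map $X\mapsto\Pi Xv$ vanish for all real $v$, hence for all complex $v$. By Sard's theorem, $\mathcal W$ has measure zero. By (F4), it is not dense. ∎

*Proof of the positive part of Theorem 1.* Suppose that $m\ge2$ and (R) holds, or that $m\ge3$ and $G^0$ fixes no nonzero vector. By Lemmas 1(i), 2 and 3, there is a decomposition $\xi=\sum_{j=1}^m\zeta_j(\xi)$ into null vectors that depend continuously on $\xi$ in a closed polydisc. Unused summands are set to zero. Let the polydisc have center $\xi_0$ and all radii equal to $\rho>0$.

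By Lemma 1(iii), the entire function $\xi\mapsto\mathbb E[\chi(w)e^{i\xi\cdot s}]$ is determined on this polydisc, hence everywhere. This determines the law of $(s,w)$.

For a multi-index $\alpha$ with $|\alpha|=k$, integrate over the unit torus $\mathbb T^D\subset\mathbb C^D$ to define
$$U_\alpha(x)=\operatorname{Re}\,\frac{\alpha!}{k!\,\rho^k}\int_{\mathbb T^D}\theta^{-\alpha}\Big(\sum_j\zeta_j(\xi_0+\rho\theta)\cdot x_j\Big)^k d\theta .$$
By (A2) and Lemma 1(ii), taking the conditional expectation replaces the $k$-th power by $((\xi_0+\rho\theta)\cdot s)^k$. The coefficient of $\theta^\alpha$ in the latter is $\rho^k(k!/\alpha!)s^\alpha$. Consequently,
$$\mathbb E[U_\alpha\mid s,w]=s^\alpha,\qquad |U_\alpha(x)|\le\Big(C\sum_j\|x_j\|\Big)^{|\alpha|},\tag{6}$$
with $C$ independent of $\alpha$. Linear combinations of the $U_\alpha$ give $U_f$. ∎

*Proof of Theorem 2.* Appendix A.2 shows that $m(G)<\infty$ excludes nonzero fixed vectors of $G^0$. By Lemma 2, we can then write $I=K_1+K_2+K_3$, where the ranges of the $K_j$ lie in $V_-$, $V_+$ and $gV_+$, respectively. Set $A_j=K_j^\top$, so that $\xi\cdot z=\sum_j(K_j\xi)\cdot x_j$. Lemma 1(ii) gives
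$$\int_{G^3}f\Big(s+\sum_jA_jg_je_j\Big)dg=f(s)\tag{7}$$
when $f$ is a power of a linear form. Such powers span the polynomials. Taylor series of entire functions converge uniformly on compact sets, so (7) holds for every entire $f$. Now (A2) and Fubini's theorem give (1).

If $\Pi=0$, put $J=i\operatorname{sign}(L)$. This matrix is real and orthogonal, and $J^2=-I$. The orthogonal projections onto $V_+$ and $V_-$ are $A=(I-iJ)/2$ and $\bar A=A^\top$. The choice $(K_1,K_2,K_3)=(\bar A,A,0)$ gives $z=Ax_1+\bar Ax_2$, which is (2). For the last assertion, apply this construction to the circle subgroup, with $H=J$. ∎

### A.2 Proof of the Negative Part of Theorem 1

A *relation* is a nonzero real polynomial $P(\xi,\eta_1,\dots,\eta_m)$ that is $G$-invariant in each $\eta_j$ separately and satisfies $P(\sum_j\eta_j,\eta)\equiv0$.

**Lemma 4.** *If a relation $P$ exists, there are two compactly supported i.i.d. models with the same observed law and different laws of $(s,x_1,\dots,x_m)$. If $P(\xi,0)\not\equiv0$, they can be chosen with different laws of $s$.*

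*Proof.* Pass to a suitable homogeneous component of $P$, and then take the product over all permutations of the $\eta_j$. This preserves the hypotheses. We may therefore assume that $P$ is symmetric in the $\eta_j$ and homogeneous of some degree $k$.

Let $\phi_0$ be a smooth, radial, compactly supported probability density on $\mathbb R^D$. Define
$$\psi(s,e)=P(\partial_s,\partial_{e_1},\dots,\partial_{e_m})\Big[\phi_0(s)\prod_j\phi_0(e_j)\Big].$$
This real function has Fourier transform
$$\hat\psi(\xi,\eta)=(-i)^kP(\xi,\eta)\hat\phi_0(\xi)\prod_j\hat\phi_0(\eta_j).$$
Thus $\psi$ is nonzero, symmetric in the $e_j$, and $G$-invariant in each $e_j$.

View $\psi$ as a signed measure. Its image under $(s,e)\mapsto(s+e_j)_j$ has Fourier transform $\hat\psi(\sum_j\eta_j,\eta)=0$, so this image vanishes. In particular, $\psi$ has total mass zero. Its $s$-marginal has transform $\hat\psi(\xi,0)$, so that marginal is nonzero if $P(\xi,0)\not\equiv0$.

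It remains to write $\psi$ as a multiple of a difference of i.i.d. models. Let $O_e$ be the uniform law on the orbit $Ge$. By invariance and symmetry,
$$\psi=\int\delta_s\otimes\operatorname{Sym}(O_{e_1}\otimes\dots\otimes O_{e_m})\,\psi(s,e)\,ds\,de,$$
where $\operatorname{Sym}$ averages over permutations of the factors. The polarization identity reads
$$\operatorname{Sym}(O_{e_1}\otimes\dots\otimes O_{e_m})=\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}\frac{(-1)^{m-|S|}|S|^m}{m!}\Big(\frac1{|S|}\sum_{j\in S}O_{e_j}\Big)^{\otimes m}.$$
Collecting positive and negative coefficients gives $\psi=M_+-M_-$. Each $M_\pm$ is a positive mixture, of finite mass and compact support, of laws $\delta_s\otimes Q^{\otimes m}$ with $Q$ invariant. The two masses are equal and positive. Normalizing gives the two models. ∎

**Lemma 5.** *If $\eta_n\in\mathbb C^D$ and $p(\eta_n)\to0$, then $\inf_{g\in G_{\mathbb C}}\|g\eta_n\|\to0$.*

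*Proof.* Let $v_n$ have least norm in $\overline{G_{\mathbb C}\eta_n}$. Then $p(v_n)=p(\eta_n)$. Suppose that $\|v_n\|$ stays bounded away from zero along a subsequence. A limit point $u$ of $v_n/\|v_n\|$ along that subsequence satisfies $p(u)=0$ and $\|gu\|\ge1$ for all $g\in G_{\mathbb C}$.

The set $G\,\overline{G_{\mathbb C}u}$ is a finite union of translates of $\overline{G_{\mathbb C}u}$. It is Zariski closed by (F4), and it misses zero. Choose a polynomial that vanishes on it and equals one at zero, and average that polynomial over $G$. The result is an invariant taking different values at $u$ and $0$. This contradicts $p(u)=0$. ∎

**Lemma 6.** *Suppose that no relation has $P(\xi,0)\not\equiv0$. Then for every $\xi\in\mathbb C^D$ and $\delta>0$ there are $\eta_j\in\mathbb C^D$ and $g_j\in G_{\mathbb C}$ with*
$$\Big\|\xi-\sum_j\eta_j\Big\|\le\delta,\qquad\|g_j\eta_j\|\le\delta\quad(j=1,\dots,m).\tag{8}$$

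*Proof.* Let $\mathcal Z$ be the closure of the image of
$$\Phi(\eta)=\Big(\sum_j\eta_j,\,p(\eta_1),\dots,p(\eta_m)\Big),\qquad\eta\in(\mathbb C^D)^m.$$
If $(\xi,0)\notin\mathcal Z$, then (F4) gives a polynomial $Q$ with $Q\circ\Phi=0$ and $Q(\xi,0)\ne0$. Since $\Phi$ has real coefficients, taking real or imaginary parts of the coefficients of $Q$ gives a real polynomial $Q'$ with $Q'\circ\Phi=0$ and $Q'(\cdot,0)\not\equiv0$. Then $Q'(\cdot,p(\eta_1),\dots,p(\eta_m))$ is a relation of the excluded kind. Hence $(\xi,0)\in\mathcal Z$, and Lemma 5 gives (8). ∎

*Completion of the proof of Theorem 1.* By Lemma 4, it suffices to find a relation with $P(\xi,0)\not\equiv0$ in each of the following three cases.

*Case 1: $m=1$.* Take $P=\xi\cdot\xi-\eta_1\cdot\eta_1$.

*Case 2: $G^0$ fixes a real unit vector $u$, and $m$ is arbitrary.* For $g\in G_{\mathbb C}$ we have $u\cdot g\eta=u\cdot\eta$. Thus (8) with $\xi=u$ would give $1\le(m+1)\delta$. This fails for small $\delta$, so Lemma 6 supplies the relation.

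*Case 3: $m=2$ and (R) fails.* We show that (8) forces $\operatorname{dist}(\xi,\mathcal W)\le3\delta$. Since $\mathcal W$ is not dense by Lemma 3, Lemma 6 then supplies the relation.

By (F1), write $g_2g_1^{-1}=k_2ak_1$ with $k_1,k_2\in G^0$ and $a\in\exp(i\mathfrak t)$. Put $\gamma=k_1g_1$. Then $\|\gamma\eta_1\|\le\delta$ and $\|a\gamma\eta_2\|\le\delta$. Since $\Pi a=\Pi$,
$$\|\Pi\gamma(\eta_1+\eta_2)\|\le2\delta.\tag{9}$$

Next, no element of $G_{\mathbb C}$ shortens a vector $u\in V_0$. Indeed, write the element as $k_0e^S$, with $k_0\in G^0$ and $S\in i\mathfrak g$ Hermitian. By (4),
$$\|k_0e^Su\|^2=u^*e^{2S}u\ge\|u\|^2+2u^*Su=\|u\|^2.$$
The adjoint of $\Pi\gamma:\mathbb C^D\to V_0$ is $u\mapsto\gamma^*u$, and $\gamma^*\in G_{\mathbb C}$. Hence $\Pi\gamma$ has a right inverse of norm at most one, however large $\gamma$ is.

By (9), some $\xi'$ within distance $2\delta$ of $\eta_1+\eta_2$ therefore satisfies $\Pi\gamma\xi'=0$. Then $\xi'\in\gamma^{-1}\ker\Pi\subseteq\mathcal W$ and $\|\xi-\xi'\|\le3\delta$.

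Together with Appendix A.1, these cases prove the formula for $m(G)$ and both (a) and (b). ∎

*Proof of Remark 1.* In both models of Lemma 4, the law of $s$ is absolutely continuous. Draw $N$ latent states from either model, and form a new model giving each state probability $1/N$. The clean values are almost surely distinct, so the noise law is now a function of $s$.

Average over this draw, and keep the sample size $n$ fixed. The probability that some state is sampled twice is at most $n^2/N$. Hence the law of the dataset is within $n^2/N$ in total variation of the dataset law shared by the two original models. As $N\to\infty$, the clean laws of the new models converge almost surely in $W_1$ to two different limits. The worst-case $W_1$ risk of any estimator is therefore bounded below by a positive constant independent of $n$. ∎

### A.3 Proof of Theorem 3

Suppose that (3) holds. It amounts to the nonvanishing of a polynomial minor, so it holds for a dense set of real tuples $\eta=(\eta_1,\dots,\eta_m)$. For such a tuple, the map $(g_j)\mapsto\sum_jg_j\eta_j$ from $G^m$ to $\mathbb R^D$ is a submersion at the identity. By (5) with $\chi=1$, the entire function $\Delta(\cdot,\eta)$ vanishes on a real open set, hence everywhere. By continuity, $\Delta\equiv0$. The two models thus give the same law to $(s,\epsilon_1,\dots,\epsilon_m)$.

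Suppose that (3) fails. Let $l_0$ be the maximal rank of $dp$ on $\mathbb R^D$. Choose $l_0$ of the generators, denoted by $p^0$, whose differentials are independent on a nonempty open set $\mathcal U$. The fibers of $p$ are the orbits by (F3). The constant rank theorem therefore gives
$$\ker dp^0(v)=\ker dp(v)=\mathfrak gv\qquad(v\in\mathcal U).$$
Consider $\Phi^0(\eta)=(\sum_j\eta_j,p^0(\eta_1),\dots,p^0(\eta_m))$. If its differential were onto at some $\eta\in\mathcal U^m$, we would have $\sum_j\mathfrak g\eta_j=\mathbb R^D$. So the differential is not onto anywhere on $\mathcal U^m$. Its minors are polynomials, so it is not onto anywhere.

By the Jacobian criterion for algebraic dependence, $Q\circ\Phi^0=0$ for a real polynomial $Q\ne0$. The polynomial $Q(\xi,p^0(\eta_1),\dots,p^0(\eta_m))$ is nonzero because $p^0(\mathcal U)$ is open. It is a relation, and Lemma 4 applies. ∎

### A.4 Proof of Theorem 4

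Constants in this proof depend on $G,D,m,\sigma$.

*Upper bound.* Estimate each moment $\mathbb Es^\alpha$ with $|\alpha|\le k$ by the sample mean of $U_\alpha$. By (6) and sub-Gaussianity, $\mathbb EU_\alpha^2\le(Ck)^k$. There are at most $(k+1)^D$ indices, so the largest estimation error $\mathcal E$ satisfies $\mathbb E\mathcal E\le(Ck)^{k/2}/\sqrt n$. Let $\hat\mu$ be a law on the unit ball whose moments minimize the largest discrepancy from these estimates. Its moments of order at most $k$ differ from those of $\mu$ by at most $2\mathcal E$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. Jackson's theorem gives a polynomial of degree at most $k$ within $C/k$ of $f$ on $[-1,1]^D$. This polynomial is bounded by a constant on the cube. Expanding it in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^k$. Kantorovich duality now gives
$$\mathbb EW_1(\hat\mu,\mu)\le \frac Ck+\frac{(Ck)^{k/2}}{\sqrt n}.$$
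For $k=\lfloor\log n/(2\log\log n)\rfloor$, the second term is $n^{-1/4+o(1)}$.

*Lower bound.* Let $s=(\cos\theta,0,\dots,0)$, where $\theta$ is uniform on either $\{2j\pi/N:0\le j<N\}$ or $\{(2j+1)\pi/N:0\le j<N\}$. The two laws have equal moments of order below $N$. Each atom of the first with $|\sin\theta|\ge1/2$ is at distance at least $c/N$ from the support of the second. Their $W_1$ distance is therefore at least $c'/N$ for large $N$.

Under Gaussian noise, the first coordinate of $\sum_jx_j/(\sigma\sqrt m)$ is sufficient. Given $\theta$, it has law $\mathcal N(\lambda\cos\theta,1)$, where $\lambda=\sqrt m/\sigma$. Expand the two mixture densities, relative to $\mathcal N(0,1)$, in Hermite polynomials. By Cauchy–Schwarz, their total variation distance is at most
$$\Big(\sum_{j\ge N}\lambda^{2j}/j!\Big)^{1/2}.$$
For $N=\lceil3\log n/\log\log n\rceil$ this is $o(1/n)$. Le Cam's two-point bound completes the proof. ∎

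### A.5 Proof of Theorem 5

*Part (a).* Condition on $\omega$, and put $t=\|s\|$. With $A=(I-iJ)/2$, we have $z=Ax_1+\bar Ax_2$ and
$$A^\top=\bar A,\quad A\bar A=0,\quad Ae^{\theta J}=e^{\theta J}A=e^{i\theta}A,\quad\|z\|^2=\tfrac12(\|x_1\|^2+\|x_2\|^2).$$
It follows that $q=2x_2^\top Ax_1=t^2+\beta_1+\beta_2+\beta_3$, where
$$\beta_1=2s^\top A\epsilon_1,\qquad\beta_2=2\epsilon_2^\top As,\qquad\beta_3=2\epsilon_2^\top A\epsilon_1.$$
Set $R_0=4\sigma\sqrt D+t$, and define
$$E=\Big\{\max_j|\beta_j|\le t^2/6,\ \ \max_j\|\epsilon_j\|\le R_0\Big\}.$$
Rotating either noise by $e^{\theta J}$ changes only the phases of the $\beta_j$. Thus $E$ is invariant under these rotations.

A $1/2$-net of the unit sphere with at most $5^D$ points gives
$$\Pr(\|\epsilon_j\|>R_0)\le5^De^{-R_0^2/(8\sigma^2)}\le e^{-t^2/(8\sigma^2)}.$$
The real and imaginary parts of $\beta_1$ and $\beta_2$ are $\sigma t$-sub-Gaussian. Given $\epsilon_2$ with $\|\epsilon_2\|\le R_0$, those of $\beta_3$ are $\sigma R_0$-sub-Gaussian. A union bound and $t\ge r$ yield
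$$\Pr(E^c)\le14\exp\Big(-\frac{ct^4}{\sigma^2(\sigma^2D+t^2)}\Big)\le14e^{-c\kappa t^2/r^2}.\tag{10}$$

On $E$ we have $|q-t^2|\le t^2/2$ and $\|z\|\le t+R_0$, so both tests in Algorithm 1 pass. The binomial series
$$\frac z{\sqrt q}=\frac zt\sum_{k\ge0}\binom{-1/2}{k}\Big(\frac{z\cdot z}{t^2}-1\Big)^k$$
converges uniformly on $E$, and its terms are polynomials in $z$. Since $E$ is invariant, we can average over the two circles and apply (7) term by term. Only $k=0$ contributes, so
$$\mathbb E[\tau\mathbf 1_E]=\Pr(E)\,s/t.\tag{11}$$

For a real unit vector $a$, the lower bounds on $|q|$ on $E$ and on $\{\tau\ne0\}$ give
$$|a\cdot\tau|\le\sqrt2\Big(1+\frac{|a\cdot(z-s)|}{r}+\frac tr\mathbf 1_{E^c}\Big).$$
The condition $\kappa\ge1$ implies $\sigma\le r$. Together with (10), this shows that
$$\Pr(|a\cdot\tau|>y)\le Ce^{-cy^2}\qquad(y>0),\tag{12}$$
with absolute constants. By (11), (12) and Cauchy–Schwarz,
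$$|a\cdot(\mathbb E\tau-s/t)|\le\Pr(E^c)+C\Pr(E^c)^{1/2}\le Ce^{-c\kappa}.$$
Taking the supremum over $a$ and then averaging over $\omega$ given $(s,w)$ proves the bias bound.

Finally, take $a=h(w)/\|h(w)\|$, which is determined by $\omega$. The loss of each $h$ has mean within $Ce^{-c\kappa}$ of $R(h)$, and it satisfies (12). The maximal inequality for sub-Gaussian variables bounds the expected largest deviation of the empirical losses from their means by $C\sqrt{\log(2|\mathcal H|)/n}$. The excess risk of $\hat h$ is at most twice the sum of this deviation and the bias.

*Part (b).* Rescale so that $\sigma=1$. By sufficiency, we may replace $\tau'$ by its conditional expectation given $y=\sum_jx_j/\sqrt m\sim\mathcal N(\sqrt m\,s,I)$. This preserves its mean and its bound.

Put $\rho=\sqrt m\,r$, and let $e,e'$ be independent and uniform on the unit sphere. For $t\in\mathbb C$, define
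$$\Lambda_t(y)=\mathbb E_e\big[e\exp(t\,e\cdot y-t^2/2)\big],\qquad b(t)=\mathbb E_{y\sim\mathcal N(0,I)}[\tau'(y)\cdot\Lambda_t(y)].$$
The function $b$ is entire, and $b(0)=0$. For real $t$, it is the average over $e$ of the mean of $e\cdot\tau'$ under $\mathcal N(te,I)$. If $\delta$ denotes the supremum in the theorem, then $|b-1|\le\delta$ on $[\rho,2\rho]$.

With $u=e\cdot e'$ and $\lambda=|t|^2$, a Gaussian integral gives
$$\mathbb E_{y\sim\mathcal N(0,I)}\|\Lambda_t(y)\|^2=\mathbb E[u\exp(\lambda u)]=\mathbb E[u\sinh(\lambda u)].$$
This is at most $\exp(\lambda)$. We also have $\mathbb Eu^4\le3/D^2$ and $\mathbb E\cosh(2\lambda u)\le\exp(2\lambda^2/D)$. Cauchy–Schwarz then gives the second bound
$$\mathbb E[u\sinh(\lambda u)]\le\lambda\,\mathbb E[u^2\cosh(\lambda u)]\le\frac{\sqrt3\,\lambda}{D}\exp(\lambda^2/D).$$
Use the first bound when $\rho^2>D$ and the second otherwise. Since $B\le6\sqrt m(1+\sqrt D/\rho)$ and $\rho^4/(D+\rho^2)\le m^2\kappa$, we obtain
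$$\sup_{|t|\le4\rho}|b(t)-1|\le CM\exp(C\kappa).$$

Let $\vartheta$ be the harmonic measure of the slit $[\rho,2\rho]$, seen from zero in the slit disc $\{|t|<4\rho\}\setminus[\rho,2\rho]$. By scaling, $\vartheta\in(0,1)$ is an absolute constant. Subharmonicity of $\log|b-1|$ gives
$$1=|b(0)-1|\le\delta^{\vartheta}\big(CM\exp(C\kappa)\big)^{1-\vartheta}.$$
Solving for $\delta$ proves the claim. ∎
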